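# Markovian multivariate Hawkes population processes: Minimality of the moment equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments up to order $n$ of a $d$-dimensional Markovian Hawkes population process solve a linear system in $\binom{n+2d}{2d}-1$ unknowns. Suppose that the excitation network is strongly connected with a self-exciting component, and that the marks have finite, positive mixed moments. We prove that the determinant of the system is exactly the reduced denominator of the $n$-th stationary moment of the total population, viewed as a rational function of the parameters. Hence no smaller linear system yields this one moment, if its entries are polynomial in the parameters and affine in the decay and departure rates. It also follows that, for almost all parameter values, the stationary generating function satisfies no algebraic differential equation. For the univariate model with constant marks we show, for all positive parameter values, that the characteristic ODE has no nonconstant differentially algebraic first integral. An explicitly solved example with exponential marks shows that neither of the last two statements holds for all models.

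**Keywords.** Hawkes processes ∘ infinite-server queues ∘ moment computations ∘ lower bounds ∘ differential transcendence

## 1. Introduction

Infections, trades and visits to a website tend to trigger further events of their kind. Hawkes processes [7] are the standard model for such feedback. When each event stays active for a random time, the active events form a Hawkes population process, or infinite-server queue with Hawkes input.

With exponential decay and exponential lifetimes, the populations and intensities are jointly Markov. For one component, Koops, Saxena, Boxma and Mandjes [11] and Daw and Pender [4] derived linear equations for the moments, and expressed the transform through a nonlinear ODE. Daw and Pender [5] organized such moment equations in nested triangular matrices. Karim, Laeven and Mandjes [10] obtained the equations for $d$ components and, for $d=2$, arranged them in nested block matrices of dimensions $4,14,34,\dots$ Other routes to the moments use trees [9] or recursions for cumulants [12].

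These results leave two questions. The block matrices contain every mixed moment of lower or equal order, even if only one moment is wanted. Can they be made smaller? And can the ODE be solved, so that they are not needed at all? In [11, Remark 3.2] it is noted that its variables do not separate, and [10] evaluates the stationary transform only for the intensities of a symmetric model. There is reason for hope: if the intensity is replaced by a square-root diffusion, the transform is explicit in Bessel functions [3].

*Contributions.* First, we prove that the dimension of the system in [10] cannot be lowered by even one (Theorem 1 and Corollary 1). This holds for every order and every strongly connected network with a self-exciting component, under a moment condition on the marks. The competing systems may be any linear systems whose entries are, as in [10], polynomial in the parameters and affine in the rates. We also find the minimal dimension for a single population or intensity, and show that nonlinear recursions with pivots of bounded degree save at most a constant factor. No complexity-theoretic hypothesis is used, and we know of no earlier lower bound for these equations.

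Second, we deduce that for almost all parameter values the corresponding stationary transforms satisfy no algebraic differential equation, with the univariate intensity as the only possible exception (Theorem 2). Questions of this type were settled for reflected Brownian motion in [1], by different methods.

Third, for $d=1$ and constant marks, we prove that the ODE of [4, 11] has no nonconstant differentially algebraic first integral, whatever the positive parameter values (Theorem 3). For exponential marks and equal decay and departure rates, on the other hand, we solve it (Proposition 1).

*Organization.* Section 2 describes the model. Section 3 treats the moment equations and Section 4 the transforms. Section 5 discusses the scope of the results. The proofs are in Appendices A–F.

## 2. Hawkes Populations and Their Moment Equations

The point processes $N_1,\dots,N_d$ have intensities
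$$
\mathrm d\lambda_i(t)=\alpha_i(\bar\lambda_i-\lambda_i(t))\,\mathrm dt+\sum_{j=1}^dB_{ij}(t)\,\mathrm dN_j(t),\qquad \lambda_i(0)=\bar\lambda_i .
$$
Each point of $N_j$ carries an independent copy of the mark vector $(B_{ij})_i$, whose Laplace transform is $\beta_j$. It stays for an independent exponential time with rate $\mu_j$. The number present is $Q_j(t)$, with $Q_j(0)=0$.

Fix a directed graph $G$ on $[d]=\{1,\dots,d\}$, with loops allowed. We take $B_{ij}=c_{ij}\xi_{ij}$ if $j\to i$ is an edge, and $B_{ij}=0$ otherwise. The $\xi_{ij}$ are nonnegative with mean one. Their joint law is fixed, and they may be dependent for a given $j$.

The parameter $\theta=(\bar\lambda,\alpha,\mu,c)$ is *admissible* if its entries are positive and $(c_{ij}/\alpha_i)$ has spectral radius below one. Then $(\lambda(t),Q(t))$ has a stationary limit $(\lambda,Q)$. We study
$$
Y=\sum_{i\in J}Q_i\quad\text{for a nonempty }J\subseteq[d],\qquad\text{or}\qquad Y=\lambda_{i_0},\quad J:=\emptyset .
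$$

**Assumption 1.** For each $j$, all mixed moments of $(\xi_{ij})_{i:\,j\to i}$ are finite and positive. The graph $G$ is strongly connected and has an edge. If $J=[d]$, then $G$ has a loop.

The moment condition covers constant marks and the independent exponential marks used in the experiments of [10].

Put $r=d+|J|$. Let $x=(x_1,\dots,x_r)$ list the variables $s_1,\dots,s_d$ and $w_i$, $i\in J$. Let $\rho=(\rho_1,\dots,\rho_r)$ list the corresponding *rates* $\alpha_1,\dots,\alpha_d$ and $\mu_i$, $i\in J$. With $w_j:=0$ for $j\notin J$, define
$$
g_j=1-(1-w_j)\beta_j(s),\qquad 
\mathcal X=\sum_{j=1}^d(g_j-\alpha_js_j)\,\partial_{s_j}-\sum_{j\in J}\mu_jw_j\,\partial_{w_j}.
$$
By [10, Section 3], the transform $\zeta(x)=\mathbb E\big[e^{-s\cdot\lambda}\prod_{i\in J}(1-w_i)^{Q_i}\big]$ satisfies
$$
\mathcal X\zeta=\zeta\sum_{l=1}^d\alpha_l\bar\lambda_ls_l .\tag{1}
$$
Comparing Taylor coefficients of degrees $1,\dots,n$ gives a linear system, with entries polynomial in $\theta$, in
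$$
N=\binom{n+r}{r}-1
$$
unknown moments. For $J=[d]$ this is the system of [10].

The system is block triangular. Its diagonal blocks describe the action of the linear part $\mathcal X_1$ of $\mathcal X$ on homogeneous polynomials. On linear forms, $\mathcal X_1$ has eigenvalues $-\eta_1,\dots,-\eta_r$, where $\eta$ consists of the eigenvalues of $\operatorname{diag}(\alpha)-(c_{ij})$ and the $\mu_i$, $i\in J$. Up to sign, the determinant of the system is therefore
$$
D_n=\prod_{\mathbf p\in\mathbb N_0^r,\ 1\le|\mathbf p|\le n}\mathbf p\cdot\eta ,\qquad |\mathbf p|:=p_1+\dots+p_r .\tag{2}
$$
This is a homogeneous polynomial of degree $N$ in $(\rho,c)$. At $c=0$ we have $\eta=\rho$.

## 3. Minimality of the Block Matrices

By Cramer's rule, $\mathbb E[Y^n]$ is a rational function of $\theta$ whose denominator divides $D_n$. Our main result, proven in Appendix A, is that nothing cancels.

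**Theorem 1.** *Under Assumption 1, for every $n\ge1$, the denominator of $\mathbb E[Y^n]$ in lowest terms is $D_n$, up to a constant factor.*

Call $\mathbf m\in\mathbb N_0^r$ *primitive* if its entries have greatest common divisor one. Let $N^*$ be the number of primitive $\mathbf m$ with $|\mathbf m|\le n$. For fixed $r\ge2$, the classical count of primitive lattice points gives
$$
\lim_{n\to\infty}N^*/N=\Big(\sum_{k\ge1}k^{-r}\Big)^{-1}\ge 6/\pi^2 .
$$
A *matrix of degree $q$* is a square matrix, with determinant not identically zero, whose entries are polynomials in $\theta$ of degree at most $q$ in the rates. The matrices of [10] have degree one.

**Corollary 1.** *Let Assumption 1 hold and let $q\ge1$.*

*(i) Suppose that $\mathbb E[Y^n]=a_0+a^\top M^{-1}b$ for all $\theta$ in an open set, where $a_0,a,b$ are polynomial in $\theta$ and $M$ has degree $q$. Then $M$ has dimension at least $N/q$. For $q=1$, the smallest possible dimension is exactly $N$.*

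*(ii) Suppose that the rational function $\mathbb E[Y^n]$ is obtained from $\theta$ and constants by additions, multiplications, and solving linear systems with matrices of degree $q$ and previously computed right-hand sides. Then the dimensions of these systems add up to at least $N^*/q$.*

For $q=1$, the minimal dimension is thus $\binom{n+2d}{2d}-1$ for the total population, $\binom{n+d+1}{d+1}-1$ for one population, and $\binom{n+d}{d}-1$ for one intensity. The unknowns of a competing system need not be moments. Letting $t\to\infty$ extends (i) to stable linear ODE systems of the same form for the transient moment. In (ii) a division counts as a system of dimension one, so nonlinear recursions are covered.

We next describe why a factor of (2) survives. From here on, parameters may be complex. Fix a primitive $\mathbf m$ and put $m=|\mathbf m|$. Call $\rho^\circ\in\mathbb C^r$ *$\mathbf m$-resonant* if the integer vectors $\mathbf p$ with $\mathbf p\cdot\rho^\circ=0$ are exactly the multiples of $\mathbf m$. Such a point has distinct entries. Near $(\rho,c)=(\rho^\circ,0)$ we may therefore use $(\eta,c)$ as analytic coordinates, and choose linear *eigenforms* $u_v$, with $\mathcal X_1u_v=-\eta_vu_v$, analytically.

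Suppose that $\eta=\rho^\circ$. Then $u^{\mathbf m}=\prod_v u_v^{m_v}$ is the only monomial in the $u_v$ of degree $1,\dots,m$ that $\mathcal X_1$ annihilates. Let $g$ be a power series without constant term. Solving degree by degree, we find a unique scalar multiple $\mathcal O(g)$ of $u^{\mathbf m}$ such that, for some polynomial $F$,
$$
\mathcal XF+g\equiv\mathcal O(g)\quad\text{modulo terms of degree above }m .
$$
This is the usual obstruction of Poincaré–Dulac normal form theory. It is linear in $g$ and vanishes when $g$ is in the image of $\mathcal X$. At fixed $\eta$, it depends analytically on the Taylor coefficients of $\mathcal X$.

Let $\mathbf e$ be the point with $w_i=1$ for $i\in J$, or with $s_{i_0}=1$ if $J=\emptyset$, and with all other coordinates zero. The next lemma is proven in Appendix B.

**Lemma 1.** *Under Assumption 1, for every primitive $\mathbf m$ there are an $\mathbf m$-resonant $\rho^\circ$ and an $l\in[d]$ such that, with $\eta=\rho^\circ$ held fixed, $\mathcal O(g_l)(\mathbf e)$ is not identically zero as a function of $c$ near $0$.*

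This property is not shared by all affine models. For the square-root diffusion queue of [3] the diagonal blocks have the same form, but every obstruction in which the intensity eigenform has exponent at least two vanishes; see Step 4 of Appendix B. For the total population we detect the obstruction through the third moment of the marks, which leads to the following fact about Bessel functions. It is proven in Appendix C.

**Lemma 2.** *Let $k\ge2$ and $j\ge1$ be coprime integers, and put $\tau=j/k$. Then the coefficient of $x^j$ in*
$$
{}_0F_1(;1-\tau;x)^{k-2}\big/\,{}_0F_1(;1+\tau;x)^{k+2}
$$
*is nonzero.*

## 4. Limits to Closed-Form Transforms

A function $f$ is *differentially algebraic* if there is a nontrivial polynomial relation between $x,f(x),f'(x),\dots$ Otherwise it is *differentially transcendental*. The first class contains the elementary, Bessel, hypergeometric and elliptic functions. It is closed under algebraic operations, composition, inversion and indefinite integration.

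### 4.1. Multivariate

The following consequence of Theorem 1 is proven in Appendix D.

**Theorem 2.** *Let Assumption 1 hold and let $r\ge2$. Let $\theta$ be admissible, with entries algebraically independent over the field $\Bbbk$ generated by the mixed moments of the $\xi_{ij}$. Then $z\mapsto\mathbb E[z^Y]$ (for $J\neq\emptyset$) or $s\mapsto\mathbb E[e^{-sY}]$ (for $J=\emptyset$) is differentially transcendental.*

Since $\Bbbk$ is countable, this covers Lebesgue-almost every admissible $\theta$. The excluded case $r=1$ is the univariate intensity, whose transform is given by an indefinite integral; cf. [10, Lemma 1].

### 4.2. Univariate

For the classical Hawkes process we can treat all parameter values. Let $d=1$ and let the marks equal a constant $b$. The characteristic ODE of [10, 11] is
$$
\dot s=1-\alpha s-ze^{-bs},\qquad \dot z=\mu(1-z).\tag{3}
$$
A *first integral* is a holomorphic function $H(s,z)$, on a domain in $\mathbb C^2$, that is constant along the solutions of (3).

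**Theorem 3.** *Let $d=1$, let the marks equal $b$, and let $b,\alpha,\mu,\bar\lambda>0$.*

*(i) If $H$ is a nonconstant first integral of (3), then $H,\partial_sH,\partial_s^2H,\dots$ are algebraically independent over $\mathbb C(s,e^{bs},z)$.*

*(ii) For all but countably many $t>0$, the function $z\mapsto\mathbb E[z^{Q(t)}]$ is differentially transcendental.*

*(iii) If $b<\alpha$, then for all but countably many $s>0$, the function $z\mapsto\mathbb E[z^Qe^{-s\lambda}]$ is differentially transcendental.*

The proof is in Appendix E. Part (i) excludes even an implicit general solution $H(s,z)=\text{const}$ composed of the special functions listed above.

The hypotheses of Theorems 2 and 3 cannot simply be dropped, as the next result shows. It is proven in Appendix F.

**Proposition 1.** *Let $d=1$ and $\mu=\alpha$, and let the marks be exponential with mean $h\alpha$, where $0<h<1$. Then the characteristic ODE has an elementary first integral, and for $w=1-z\in(0,1]$,*
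$$
\mathbb E[z^Q]=\exp\Big(-\frac{\bar\lambda}{\alpha}\int_0^1\frac{w\,\mathrm dv}{1-h+w\big(h-v+(1-h)v^{1/(1-h)}\big)}\Big).
$$
*In particular, for $h=1/2$,*
$$
\mathbb E[z^Q]=\exp\Big(-\frac{2\bar\lambda}{\alpha}\sqrt{1-z}\,\arctan\sqrt{1-z}\Big).
$$

## 5. Concluding Remarks

Under Assumption 1, the moment equations of [10] form a smallest linear system of their kind, even when a single moment is wanted. The bound concerns exact formulas that hold for all parameter values. It does not limit numerical approximation, or simplification at special parameter values. Some restriction on the degree of the entries is unavoidable, since any rational function solves a system of dimension one.

Differential transcendence does not exclude representations by definite integrals that depend on a parameter. Also, Theorem 3(iii) does not cover $s=0$. For constant marks we therefore know that the stationary function $\mathbb E[z^Q]$ is differentially transcendental for almost all parameter values, but not that it is for all.

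## Appendix A. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Since $g_l=\alpha_ls_l+\mathcal Xs_l$, equation (1) gives
$$
-\log\zeta=\sum_l\bar\lambda_l(s_l+F_l),\qquad \mathcal XF_l=-g_l,\quad F_l(0)=0,
$$
as formal power series. Along the line through $\mathbf e$, the coefficients are, up to constant factors, the cumulants of $Y$ if $J=\emptyset$, and its factorial cumulants otherwise. In both cases the $b$-th ordinary cumulant $\kappa_b$ is a nonzero multiple of the $b$-th coefficient plus a linear combination of the earlier ones. In particular, it is a linear form in $\bar\lambda$.

Fix a primitive $\mathbf m$ with $m=|\mathbf m|\le n$. Take $\rho^\circ$ and $l$ from Lemma 1, work near $(\rho^\circ,0)$, and let $\Sigma$ be the smooth hypersurface $\mathbf m\cdot\eta=0$.

The coefficient of $u^{\mathbf p}$ in $F_l$ is an affine expression in coefficients of lower degree, divided by $\mathbf p\cdot\eta$. This divisor vanishes at $(\rho^\circ,0)$ only if $\mathbf p$ is a multiple of $\mathbf m$. The same holds for the other $F_{l'}$, so $\kappa_b$ has a pole of order at most $\lfloor b/m\rfloor$ along $\Sigma$.

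In degree $m$, the only singular term of $F_l$ is $Cu^{\mathbf m}/(\mathbf m\cdot\eta)$, where $C$ is analytic and $Cu^{\mathbf m}=\mathcal O(g_l)$ at $\eta=\rho^\circ$. By Lemma 1, $\kappa_m$ has a pole of order exactly one.

We claim that $\mathbb E[Y^n]$ has a pole of order at least $k=\lfloor n/m\rfloor$ along $\Sigma$. Its homogeneous part of degree $h$ in $\bar\lambda$ is the sum of $\kappa_{b_1}\cdots\kappa_{b_h}$ over the partitions of $[n]$ into $h$ blocks, where $b_1,\dots,b_h$ are the block sizes. If $m=1$, the part of degree $n$ is $\kappa_1^n$, which proves the claim.

If $m\ge2$, take $h=n-k(m-1)$, so that $\sum_i(b_i-1)/(m-1)=k$. We have
$$
\lfloor b/m\rfloor\le\frac{b-1}{m-1},\qquad\text{with equality only for }b\in\{1,m\}.
$$
So every term has a pole of order below $k$, except for a positive multiple of $\kappa_1^{n-km}\kappa_m^k$. At $c=0$ the mean $\kappa_1$ equals $\bar\lambda_{i_0}$ or $\sum_{i\in J}\bar\lambda_i/\mu_i$, so it does not vanish identically on $\Sigma$. The claim follows.

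Let $D$ be the reduced denominator of $\mathbb E[Y^n]$. It divides $D_n$, so it is a polynomial in $(\rho,c)$ with $D(\rho,0)\not\equiv0$. By the claim, $(\mathbf m\cdot\eta)^{\lfloor n/|\mathbf m|\rfloor}$ divides $D$ near $(\rho^\circ,0)$. Hence $(\mathbf m\cdot\rho)^{\lfloor n/|\mathbf m|\rfloor}$ divides $D(\rho,0)$, for every primitive $\mathbf m$. These linear forms are pairwise non-proportional, so
$$
\deg D\ge\sum_{\mathbf m\text{ primitive}}\lfloor n/|\mathbf m|\rfloor=N=\deg D_n .\qquad\square
$$

*Proof of Corollary 1.* In (i), $D_n$ divides $\det M$. In the rates, $D_n$ has degree $N$ and $\det M$ has degree at most $q\dim M$. The system obtained from (1) attains the bound for $q=1$.

For (ii), let $D_n^*$ be the part of the product (2) over primitive vectors. It is symmetric in $\eta$, hence a homogeneous polynomial in $(\rho,c)$. At $c=0$ it is a product of $N^*$ non-proportional linear forms. So it is square-free, and has degree $N^*$ in the rates. If $\Delta$ is the product of the determinants used, then $\mathbb E[Y^n]\in\mathbb C[\theta][1/\Delta]$. By Theorem 1, $D_n$ divides a power of $\Delta$, so $D_n^*$ divides $\Delta$. $\square$

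## Appendix B. Proof of Lemma 1

Write $\mathcal O(g_l)=Cu^{\mathbf m}$. A product of nonzero analytic germs is nonzero. It therefore suffices to show separately that $C$ and each $u_v(\mathbf e)$ are not identically zero in $c$.

**Step 1: the eigenforms.** Call the nodes of $J$, or $i_0$ if $J=\emptyset$, the targets. For every other node, keep the first edge of a shortest path to the targets, with a small nonzero weight. Set all other weights to zero. This graph is acyclic, so $\rho=\eta=\rho^\circ$.

Each variable $x_v$ now starts a chain in which $\mathcal X_1x_{v'}+\rho_{v'}x_{v'}$ is a nonzero multiple of the next variable, and is zero for the last one. The last variable is the only one in the chain that equals $1$ at $\mathbf e$. The eigenform $u_v$ is a combination of the variables in the chain. As the rates are distinct, all its coefficients are nonzero. Thus $u_v(\mathbf e)\ne0$.

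**Step 2: reduction to one cycle.** If $J\ne[d]$, choose $l\notin J$ and an edge entering $l$. If $J=[d]$, choose a node $l$ with a loop, and take that loop. Keep this edge and a spanning tree directed away from $l$, and set all other weights to zero. Each node $i$ has one entering edge, with weight $c_i$ say, and there is one cycle.

The characteristic polynomial of $\mathcal X_1$ depends on the weights only through their product $\pi$ along the cycle. So the rates that give $\eta=\rho^\circ$ are analytic in $\pi$ on some disc $|\pi|<\pi_0$. If the cycle is a loop, we may take $\pi_0=\infty$, since only $\alpha_l$ has to be shifted by $c_l$. Thus $\mathcal O(g_l)$ is analytic on the connected set of weights with $|\pi|<\pi_0$. It suffices to find one point of this set at which it is nonzero.

We use $c_is_i$ as a variable in place of $s_i$, so that
$$
\mathcal X(c_is_i)=-\alpha_ic_is_i+c_ig_i .
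$$
The *children* of $i$ are the variables $c_js_j$ with $i\to j$, together with $w_i$ if $i\in J$. The series $g_i$ is a function of the children of $i$ that does not involve the weights, and its linear part is their sum. Give the children of $l$ depth $1$. For $i\ne l$, give the children of $i$ depth one more than $c_is_i$.

We will use the following observation. Consider a linear system on a forest,
$$
\dot y_v=-\rho^\circ_vy_v+\sum_{v'\text{ child of }v}y_{v'} .\tag{4}
$$
The eigenvector for $-\rho_v^\circ$ is supported on the path from $v$ to its root, and has no zero entry there. Hence *each root variable is a combination, with all coefficients nonzero, of the eigenforms indexed by its tree.*

**Step 3: the case $J\neq[d]$.** Write each variable of depth $h$ as $\varepsilon^{h-1}y_v$. Take $c_i=1/\varepsilon$ for $i\ne l$. Take $c_l=\varepsilon^{h_0}$, where $h_0$ is the depth of $c_ls_l$, which is the length of the cycle. Then $\pi=\varepsilon$.

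As $\varepsilon\to0$, the field $\mathcal X$ converges coefficientwise to the linear field (4). Its roots are the variables of depth $1$, and the variable of node $l$ is a leaf. Since $l\notin J$, the source is
$$
g_l=1-\mathbb E\exp\Big(-\sum_{i:\,l\to i}\xi_{il}\,y_i\Big)
$$
for every $\varepsilon$. For a linear field, the obstruction is the $u^{\mathbf m}$ term of the source. By the observation, its coefficient is a nonzero multiple of a mixed moment of the $\xi_{il}$. So $\mathcal O(g_l)\neq0$ for small $\varepsilon$.

**Step 4: the case $J=[d]$.** Write $c_ls_l=\varepsilon S$, and write each other variable of depth $h$ as $\varepsilon^{2h}y_v$. Take $c_l=1/\varepsilon$, and $c_i=1/\varepsilon^2$ for $i\neq l$. Write $\rho^\circ=(\gamma,\nu)$ and $\mathbf m=(k,\mathbf j)$, with the first entries belonging to $S$. Then $\alpha_l=\gamma+1/\varepsilon$.

The $y_v$ satisfy (4) up to $O(\varepsilon^2)$. Expand $g_l$ to third order in $\varepsilon$, and multiply all variables by $\mathbb E[\xi_{ll}^2]/2$. This gives
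$$
\mathcal XS=W-\gamma S-S^2+\varepsilon(aS^3-S\ell)+O(\varepsilon^2).\tag{5}
$$
Here $W$ is the sum of the $y_v$ of depth $1$, $\ell$ is a linear form in the $y_v$, and $a$ is a positive multiple of $\mathbb E[\xi_{ll}^3]$. The linear part of $\mathcal X$ does not depend on $\varepsilon$.

Since $g_l=\alpha_ls_l+\mathcal Xs_l$, it suffices to show that $\mathcal O(S)\ne0$ for small $\varepsilon\neq 0$. For $m=1$ this is the observation, with $S$ as root. Let $m\ge2$, so that $\gamma\ne0$ and $\mathbf j\ne0$. In each case below we obtain a rational function of $(\gamma,\nu)$ and show that it is not identically zero on the hyperplane $k\gamma+\mathbf j\cdot\nu=0$. We then choose the $\mathbf m$-resonant point outside its zero set.

By the observation, $W=\sum_vW_v$ for a basis of eigenforms $W_v$ of the $y$-system. Introduce a variable $U$, and let a dot denote the derivation with $\dot U=-\gamma U$ and $\dot W_v=-\nu_vW_v$. We linearize the Riccati equation in the usual way, as is also done in [3]. The equation
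$$
\ddot T+\gamma\dot T=WT
$$
has the formal solution $T=P+UR$, where $P$ and $R$ are series in the $W_v$ with constant term $1$. Their coefficients $P_{\mathbf p}$ and $R_{\mathbf p}$ are sums over the monotone lattice paths from $0$ to $\mathbf p$. A path contributes the product, over its points $\mathbf q\ne0$, of the weights
$$
\frac1{(\mathbf q\cdot\nu)(\mathbf q\cdot\nu-\gamma)}\quad\text{for }P,\qquad
\frac1{(\mathbf q\cdot\nu)(\mathbf q\cdot\nu+\gamma)}\quad\text{for }R.\tag{6}
$$
When these weights are finite, $S=\dot T/T$ satisfies $\dot S=W-\gamma S-S^2$. Its linear part contains $-\gamma U$. So $(U,(W_v))$ are formal coordinates in which the field at $\varepsilon=0$ is the dot derivation. No dotted series contains the monomial $U^kW^{\mathbf j}$, where $W^{\mathbf j}=\prod_vW_v^{j_v}$. At $\varepsilon=0$, the obstruction of any source is therefore its $U^kW^{\mathbf j}$ coefficient, up to a nonzero factor.

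*The cases $k=0,1$.* Up to degree $m$, the only coefficient of $T$ that is undefined is that of $U^kW^{\mathbf j}$. Set it to zero, and let $\sigma$ be its path sum with the final weight omitted. Up to degree $m$,
$$
\ddot T+\gamma\dot T=WT-\sigma U^kW^{\mathbf j}.
$$
Hence $S=\dot T/T+(\sigma/\gamma)U^kW^{\mathbf j}$ solves the Riccati equation up to degree $m$. As $\dot T/T$ is the dot of $\log T$, the obstruction at $\varepsilon=0$ is a nonzero multiple of $\sigma$.

If $k=0$, all weights in $\sigma$ are positive for $\gamma=0$ and generic real $\nu$ with $\mathbf j\cdot\nu=0$. If $k=1$, they are all negative for positive $\nu$ and $\gamma=-\mathbf j\cdot\nu$. All paths have the same length, so $\sigma\not\equiv0$ in both cases.

*The case $k\ge2$.* Now all weights (6) are finite. At $\varepsilon=0$, the series $F^0=-\log T$ solves $\mathcal XF^0=-S$ exactly, so $\mathcal O(S)=0$ there. By (5), the derivative of $\mathcal O(S)$ at $\varepsilon=0$ is the obstruction, for the unperturbed field, of
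$$
(aS^3-S\ell)\,\partial_SF^0 .
$$

Put $V=\dot R-\gamma R$. The Wronskian identity reads $PV-\dot PR=-\gamma$. It gives
$$
\partial_US=-\gamma/T^2,\qquad \partial_SF^0=RT/\gamma,\qquad R\dot T=VT+\gamma .
$$
Thus $S\ell\,\partial_SF^0=\ell R\dot T/\gamma$ is affine in $U$ and does not contribute. Further,
$$
S^3\partial_SF^0=\frac{(VT+\gamma)^3}{\gamma R^2T^2},
$$
whose $U^k$ term is
$$
(-1)^k\gamma\,\Lambda\,\big(3PV+(k+1)\gamma\big),\qquad\text{where }\Lambda=U^kR^{k-2}P^{-k-2}.
$$
Differentiation gives
$$
(U^kR^kP^{-k})^{\displaystyle\cdot}=-k\gamma\Lambda PR,\qquad
(U^kR^{k-1}P^{-k-1})^{\displaystyle\cdot}=-\Lambda\big(\gamma PR+2PV+(k+1)\gamma\big).
$$
Modulo dotted series, $\Lambda(3PV+(k+1)\gamma)$ therefore equals $-\tfrac12(k+1)\gamma\Lambda$. It remains to show that
$$
\Gamma:=[W^{\mathbf j}]\,R^{k-2}P^{-k-2}
$$
is not identically zero on the hyperplane.

Write $\mathbf j=j\mathbf j'$ with $\mathbf j'$ primitive. Then $k$ and $j$ are coprime. Put $\tau=j/k$. Choose a real $\nu^0$ whose only integer relations are the multiples of $\mathbf j'$, and choose $\nu^1$ with $\mathbf j'\cdot\nu^1=1$. The line $\nu=\nu^0+t\nu^1$, $\gamma=-\tau t$ lies in the hyperplane.

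At $\mathbf q=h\mathbf j'$ the weights (6) equal $t^{-2}/(h(h\pm\tau))$. At every other point they tend to $(\mathbf q\cdot\nu^0)^{-2}>0$ as $t\to0$, and this limit is invariant under shifts by $\mathbf j'$. Hence $P_{\mathbf p}$ and $R_{\mathbf p}$ are $O(t^{-2h})$, where $h$ is maximal with $h\mathbf j'\le\mathbf p$. Moreover, with rising factorials,
$$
t^{2h}P_{h\mathbf j'}\to\frac{\sigma_0^h}{h!\,(1+\tau)_h},\qquad 
t^{2h}R_{h\mathbf j'}\to\frac{\sigma_0^h}{h!\,(1-\tau)_h},
$$
where $\sigma_0>0$ is the limiting path sum from $0$ to $\mathbf j'$ with the final weight omitted.

A product of coefficients whose indices add up to $\mathbf j$ can reach order $t^{-2j}$ only if every index is a multiple of $\mathbf j'$. So $t^{2j}\Gamma$ tends to $\sigma_0^j$ times the coefficient in Lemma 2, which is nonzero. $\square$

## Appendix C. Proof of Lemma 2

The idea is to write the coefficient as an integral along a curve on which the integrand has constant sign.

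Put $P={}_0F_1(;1+\tau;x)$ and $R={}_0F_1(;1-\tau;x)$. Let $I=I_\tau(2\sqrt x)$ and $K=K_\tau(2\sqrt x)$ be the modified Bessel functions, taken on the upper half-plane and continued to the nonzero real axis. Define
$$
Z=\frac{I_{-\tau}(2\sqrt x)}{I}=\frac{\Gamma(1+\tau)}{\Gamma(1-\tau)}\,x^{-\tau}\frac RP=1+\frac{2\sin\pi\tau}{\pi}\,\frac KI .
$$
The Wronskian of $I_\tau$ and $K_\tau$ gives
$$
xZ'=-\frac{\sin\pi\tau}{\pi I^2}=\frac{1-Z}{2IK}.\tag{7}
$$
Hence $\omega=Z^{k-2}\,xZ'\,\mathrm dZ$ is a nonzero real multiple of $x^{-j-1}R^{k-2}P^{-k-2}\,\mathrm dx$. We must show that $\operatorname{Res}_0\omega\ne0$.

The zeros of $P$ are real and negative; let $x_1$ be the largest. Let $\Omega$ be a primitive of $\omega$ on the upper half-plane that is real on the positive axis. Then
$$
\operatorname{Im}\Omega=\pi\operatorname{Res}_0\omega\quad\text{on }(x_1,0).
$$
In a sector $0\le\arg x\le\varphi<\pi$, as $x\to\infty$, we have $Z\to1$, $IK\to0$, and $I$ grows exponentially in $\sqrt{|x|}$. Integrating along circular arcs shows that $\operatorname{Im}\Omega\to0$ there.

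Identity (7) is equivalent to $xPR'-xP'R-\tau PR=-\tau$. At $x_1$ it gives $R(x_1)<0$. Since $R(0)=1$, there is an $x_0\in(x_1,0)$ with $Z(x_0)=0$. Consider the solution of
$$
\frac{\mathrm dx}{\mathrm du}=2xIK,\qquad x(0)=x_0 .
$$
By (7), $Z=1-e^{-u}$ along it. At $x_0$ we have $I^2=e^{\pi\mathrm i\tau}|I|^2$, so (7) gives $\operatorname{Im}(2IK)=-\pi|I|^2<0$. As $x_0<0$, the solution enters the upper half-plane.

There we use the classical formula [6, 6.535]
$$
IK=\int_0^\infty\frac{t\,J_\tau(t)^2}{t^2+4x}\,\mathrm dt .
$$
It shows that $\operatorname{Im}(IK)<0$ and $\operatorname{Im}(xIK)>0$. Thus $\arg x$ decreases and $\operatorname{Im}x$ increases along the solution. After any positive time, it stays in a closed region $\{\operatorname{Im}x\ge\delta,\ \arg x\le\varphi<\pi\}$.

In that region $IK$ is bounded, so the solution exists for all $u>0$. Also $Z\ne1$ there, because $IK\neq0$. Since $Z\to1$ along the solution, it tends to infinity. Integrating $\omega$ along it yields
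$$
-\pi\operatorname{Res}_0\omega=\int_0^1Z^{k-2}(1-Z)\,\operatorname{Im}\frac1{2IK}\,\mathrm dZ>0 .\qquad\square
$$

## Appendix D. Proof of Theorem 2

We use the coefficient recursion of Hurwitz [8]. Let $f=\sum_na_nx^n$ be the formal Taylor series at $0$ of $\mathbb E[(1-x)^Y]$ or $\mathbb E[e^{-xY}]$. These functions are analytic on $(0,1)$ and smooth up to $0$. So a differential equation for the transform gives an equation $\Pi(x,f,\dots,f^{(k)})=0$ for the series.

This is a set of linear conditions on the coefficients of $\Pi$, over the field $\Bbbk(\theta)$. We may therefore take these coefficients in $\Bbbk[\theta]$. By algebraic independence, we may regard the entries of $\theta$ as indeterminates.

Choose $\Pi$ of minimal degree. Then its partial derivatives $\Pi_j$ with respect to $f^{(j)}$, evaluated at $f$, are not all zero. Put $e=\min_j(\operatorname{ord}_x\Pi_j-j)$ and
$$
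p(n)=\sum_j\big([x^{j+e}]\Pi_j\big)\,n(n-1)\cdots(n-j+1).
$$
This is a nonzero polynomial in $n$ over $\Bbbk(\theta)$.

Let $f_n=\sum_{i<n}a_ix^i$. Taylor expansion of $\Pi$ around $f$ shows that, when $2(n-k)>n+e$,
$$
[x^{n+e}]\,\Pi(x,f_n,\dots,f_n^{(k)})=-p(n)a_n .
$$
The left side is a polynomial in $\theta,a_0,\dots,a_{n-1}$. The numerator of $p(n)$ has bounded degree in $\theta$, and is nonzero for large $n$. Hence $a_0,\dots,a_n$, and with them $\mathbb E[Y^n]$, lie in $\mathbb C[\theta][1/\Delta]$ for a nonzero polynomial $\Delta$ of degree $O(n)$.

As in the proof of Corollary 1(ii), this forces $N^*=O(n)$. But $N^*$ is of order $n^r$, and $r\ge2$. $\square$

## Appendix E. Proof of Theorem 3

Put $\sigma=\alpha s-1$ and $y=e^{bs}$. The functions $\sigma,y,z$ are algebraically independent; let $L=\mathbb C(\sigma,y,z)$. Let $\partial=(by)^{-1}\partial_s$, which acts on $L$ as $\partial_y+\frac{\alpha}{by}\partial_\sigma$. Primes denote $\partial$. The vector field of (3) is
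$$
\mathcal X=a\,\partial+\mu(1-z)\partial_z,\qquad a=-b(\sigma y+z).
$$
We have $a'=-b\sigma-\alpha$, $a'''=\alpha/y^2$, and $\partial\mathcal X-\mathcal X\partial=a'\partial$.

We first find the invariant polynomials, by a weight argument of the kind used for Painlevé equations in [14].

**Lemma 3.** *If an irreducible $P\in\mathbb C[\sigma,y,z]$ divides $y\mathcal XP$, then it is a constant multiple of $y$ or of $1-z$.*

*Proof.* Suppose that $P_0=P|_{y=0}\neq0$, and write $y\mathcal XP=KP$. At $y=0$ this reads $-\alpha z\,\partial_\sigma P_0=K|_{y=0}P_0$. Comparing degrees in $\sigma$ gives $P_0\in\mathbb C[z]$ and $K|_{y=0}=0$. So $\mathcal XP=\chi P$ for a polynomial $\chi$. As $\mathcal X$ does not raise the degree in $y$, $\chi$ is free of $y$.

Let $P_my^m$ be the top term of $P$ in $y$. Then
$$
\big(-\alpha\sigma\partial_\sigma+\mu(1-z)\partial_z\big)P_m=(\chi+bm\sigma)P_m ,
$$
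so $\chi+bm\sigma$ is constant, by comparing total degrees.

Give $\sigma,z,y$ the weights $1,-1,-2$. The part $\mathcal X^+=-b(\sigma y+z)\partial_y+\mu\partial_z$ of $\mathcal X$ raises weights by one, and the remainder preserves them. The top-weight part $P^+$ of $P$ therefore satisfies $\mathcal X^+P^+=-bm\sigma P^+$.

The polynomial $\ell=b\sigma^2y+b\sigma z-\mu$ satisfies $\mathcal X^+\ell=-b\sigma\ell$. Writing $P^+=\sum_kq_k\ell^k$ with $q_k\in\mathbb C[\sigma^{\pm1},z]$, we get $\mu\,\partial_zq_k=b(k-m)\sigma q_k$. Hence $P^+=q(\sigma)\ell^m$ with $q\ne0$.

At $y=0$ this equals $q(\sigma)(b\sigma z-\mu)^m$. It is a weight component of $P_0$, so it is free of $\sigma$. This forces $m=0$. Thus $P=P_0\in\mathbb C[z]$ and $\chi$ is constant, so $P$ is a multiple of $1-z$. $\square$

**Lemma 4.** *Neither of the following equations has a solution in $L$:*
$$
\mathcal XS+2a'S=-a''',\qquad \mathcal XS+a'S=-\frac1{by}.\tag{8}
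$$

*Proof.* Suppose that an irreducible polynomial other than $y$ and $1-z$ occurs in the denominator of a solution $S$. By Lemma 3 it occurs to a higher power in the denominator of $\mathcal XS$, which is impossible. So $S=\sum_{i\ge k}S_iy^i$, with $S_i\in\mathbb C[\sigma,z,(1-z)^{-1}]$ and $S_k\ne0$.

Each left side in (8) equals
$$
-z(bk+\alpha\partial_\sigma)S_k\,y^{k-1}+O(y^k),
$$
and the displayed coefficient is nonzero if $k\ne0$. So if the left side has a pole at $y=0$, its leading coefficient vanishes at $z=0$. Both right sides have a pole at $y=0$ with a nonzero constant as leading coefficient. $\square$

The next lemma rests on a principle of Casale [2], extending Singer [13]: a differentially algebraic first integral yields a transverse projective structure, which here is a solution of the first equation in (8). We include a direct proof for our field.

**Lemma 5.** *Let $H$ lie in a field extension of $L$ to which $\partial$ and $\partial_z$ extend as commuting derivations. If $\mathcal XH=0$ and $H'\ne0$, then $H,H',H'',\dots$ are algebraically independent over $L$.*

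*Proof.* By Lemma 4, $L$ contains none of the following:

- (a) an element $g$ with $\mathcal Xg+a'g+a''=0$, since $g'-g^2/2$ would solve the first equation in (8);
- (b) an element $h\ne0$ with $\mathcal Xh+ka'h=0$ for an integer $k\neq0$, since $h'/(kh)$ would be as in (a);
- (c) a nonconstant $f$ with $\mathcal Xf=0$, since $f'$ would be as in (b).

Let $H_0,H_1,\dots$ be indeterminates, and put
$$
\psi(t)=\sum_{n\ge1}H_n\frac{t^n}{n!},\qquad A(t)=\sum_{n\ge1}a^{(n)}\frac{t^n}{n!}.
$$
Extend $\mathcal X$ by $\mathcal XH_0=0$ and $\mathcal X\psi=-A\,\mathrm d\psi/\mathrm dt$. These are the rules obeyed by the derivatives of $H$.

Suppose that those derivatives are dependent. The relations of minimal order form a principal prime ideal, generated by $P$ say. Since $\mathcal X$ preserves this ideal and does not raise degrees, $\mathcal XP=\chi P$ with $\chi\in L$. Write $P=\sum H_0^iP_{ie}$, with $P_{ie}$ homogeneous of degree $e$ in $H_1,H_2,\dots$ Then $\mathcal XP_{ie}=\chi P_{ie}$ for all $i,e$.

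Suppose that every nonzero $P_{ie}$ has the form $fH_1^e$. Apply (b) and (c) to their ratios. It follows that $P=fH_1^e\,q(H_0)$, where $q$ has constant coefficients. Then $H$ is constant, a contradiction.

Give $H_n$ weight $n-1$. We have shown that some homogeneous $P\in L[H_1,H_2,\dots]$ with $\mathcal XP\in LP$ has top weight $m\ge1$. Choose one with $m$ minimal, and let $P^+$ be its top-weight part.

Define $L$-linear derivations $E_k$, $k\ge1$, by $E_k\psi=\psi^{k+1}$. They commute with $\mathcal X$, preserve homogeneity, lower weights by $k$, and satisfy $[E_1,E_k]=(k-1)E_{k+1}$. If $H_n$ is the highest variable in $P^+$, then
$$
E_{n-1}P^+=n!\,H_1^n\,\frac{\partial P^+}{\partial H_n}\neq0 .
$$
So $E_1P^+$ and $E_2P^+$ are not both zero. By minimality, $E_kP^+\ne0$ implies $m=k$. Hence either $m=1$, or $m=2$ and $E_1P^+=0$.

Put $\mathcal G=H_2/H_1$ and $\mathcal S=H_3/H_1-\frac32\mathcal G^2$. Then
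$$
\mathcal X\mathcal G=-a'\mathcal G-a'',\qquad \mathcal X\mathcal S=-2a'\mathcal S-a''' .
$$
If $m=1$, then up to a factor $fH_1^e$ we have $P=\mathcal G-g$ with $g\in L$. The condition $\mathcal XP\in LP$ makes $g$ as in (a).

If $m=2$, use $E_1H_1=0$, $E_1H_2=2H_1^2$ and $E_1H_3=6H_1H_2$. Up to such a factor, $P=\mathcal S-h\mathcal G-S$ with $h,S\in L$, and necessarily $\mathcal XP=-2a'P$. The coefficient of $\mathcal G$ gives $\mathcal Xh+a'h=0$, so $h=0$ by (b). Then $S$ solves the first equation in (8). Both cases are impossible. $\square$

*Proof of Theorem 3.* Part (i) is Lemma 5, since a first integral with $H'=0$ is constant.

For the other parts we use the following remark. Let $f(t,x)$ be real-analytic on a rectangle, and differentially algebraic in $x$ for uncountably many $t$. Then one finite set of monomials in $x,f,\partial_xf,\dots$ is linearly dependent for uncountably many $t$. Its Wronskian in $x$ vanishes identically, by analyticity. So the monomials satisfy a linear relation whose finitely many coefficients are annihilated by $\partial_x$. Hence $\mathbb C(f,\partial_xf,\dots)$ has finite transcendence degree over $\mathbb C$. The same holds after adjoining the $x$-derivatives of $\partial_tf$: differentiating a relation of minimal degree with respect to $t$ gives a nontrivial linear ODE in $x$ for $\partial_tf$.

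(ii) For $0<x<1$, let $(s,z)$ be the solution of (3) that starts at $(0,1-x)$, regarded as a function of $(t,x)$. By [10, Corollary 1], $f=\mathbb E[(1-x)^{Q(t)}]$ satisfies
$$
\partial_tf/f=-\bar\lambda(\dot s+\alpha s)=-\bar\lambda(1-z/y).
$$
If (ii) fails, the remark shows that $M=\mathbb C(x,s,z,y,\partial_xy,\partial_x^2y,\dots)$ has finite transcendence degree. This field is closed under $\partial_x$ and, by (3), under $\partial_t$.

The map $(t,x)\mapsto(s,z)$ has Jacobian $-x\ne0$ at $t=0$. So $(s,z)$ are local coordinates at points with small $t>0$. In them $\partial_t=\mathcal X$, and $\partial$ and $\partial_z$ are $M$-linear combinations of $\partial_t$ and $\partial_x$. Thus $x$ is a nonconstant first integral all of whose derivatives lie in $M$. This contradicts Lemma 5.

(iii) By (1), $F=-(\alpha\bar\lambda)^{-1}\log\mathbb E[z^Qe^{-s\lambda}]$ satisfies $\mathcal XF=-s$. If (iii) fails, $M=L(F,\partial_zF,\dots)$ has finite transcendence degree. The equation for $F$ shows that $M$ is also closed under $\partial$.

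Extend the derivations to algebraic closures $\bar L\subseteq\bar M$, and then to the fraction field of the domain $\bar M\otimes_{\bar L}\bar M$. This field has finite transcendence degree, and $H=F\otimes1-1\otimes F$ satisfies $\mathcal XH=0$. By Lemma 5, $H'=0$, which means that $F'\in\bar L$. Now $F'$ solves the second equation in (8), and so does the average of its conjugates over $L$. This contradicts Lemma 4. $\square$

## Appendix F. Proof of Proposition 1

Rescale time so that $\alpha=\mu=1$. Put $y=1+hs$ and $w(t)=w_0e^{-t}$, where $w_0=1-z$. The characteristic ODE is $\dot s=1-s-(1-w)/y$ with $s(0)=0$, and its solution stays in $[0,1]$. After the time change $\mathrm dt=y\,\mathrm du$, it becomes
$$
\frac{\mathrm dy}{\mathrm du}=hw-(y-1)(y-h),\qquad \frac{\mathrm dw}{\mathrm du}=-yw .
$$
Define $p=(w+y-1)/w$ and $q=(hw+y-h)/w$. Differentiation gives $\mathrm dp/\mathrm du=hp$ and $\mathrm dq/\mathrm du=q$, so $pq^{-h}$ is a first integral. The initial conditions and the definitions give
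$$
p=e^{hu},\qquad q=\Big(h+\frac{1-h}{w_0}\Big)e^u,\qquad w=\frac{1-h}{1-h+q-p}.
$$
Letting $t\to\infty$ in [10, Corollary 1],
$$
-\log\mathbb E[z^Q]=\bar\lambda\int_0^\infty\Big(1-\frac{1-w}{y}\Big)\mathrm dt=\bar\lambda\int_0^\infty pw\,\mathrm du .
$$
The substitution $v=e^{-(1-h)u}$ gives the stated formula. For $h=1/2$ its integrand is $2w_0/(1+w_0(1-v)^2)$, with integral $2\sqrt{w_0}\arctan\sqrt{w_0}$. $\square$
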